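# The Complexity of Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many model evaluations variational inference needs to bring the evidence lower bound (ELBO) within $\delta$ of the log-evidence. For $d$-dimensional posteriors with a Lipschitz score and a log-Sobolev inequality, which need not be log-concave, the answer is $d^{\Theta(\sqrt{d/\delta})}$ whenever $d^{-1/2}\le\delta\le cd$. A semi-implicit distribution attains this bound, and no variational family or optimiser improves on it. We also give an explicit solver with a Gaussian conditional. It reaches any fixed accuracy per dimension in polynomial time, and its exponent is optimal up to logarithms for strongly log-concave posteriors. Finally, we show that letting the trained sampler make $o(\log d)$ stochastic model calls per draw does not change the training cost $\exp(d^{1/2+o(1)})$ of unit accuracy.

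## 1 Introduction

Variational inference (VI) replaces a posterior by a distribution that is fitted once and then sampled without further access to the model. The gap between the log-evidence and the ELBO measures the quality of the fit. For well-conditioned log-concave posteriors, the best Gaussian or mean-field fit can be computed efficiently [8, 9], but its gap can be proportional to the dimension.

Semi-implicit VI (SIVI) [2] aims to close this gap by mixing an explicit conditional over generated noise. Its ELBO contains the logarithm of an expectation, which has been handled by Markov chain Monte Carlo (MCMC) [3] and by importance sampling [4]. Moens et al. [1] asked for an efficient solver with guarantees in high dimensions, and proved convergence to stationary points of a finite-pool objective. Later work proves stationarity for a kernel objective [5], or for the ELBO up to a score-estimation error [6]. Approximation and statistical properties are studied in [7]. None of these results says how much work it takes to make the gap small, or whether another family would need less.

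We answer both questions for smooth posteriors satisfying a log-Sobolev inequality, the standard condition for fast Langevin sampling [21]. The optimal number of model calls is $d^{\Theta(\sqrt{d/\delta})}$ (Theorem 1). An explicit SIVI solver is a polynomial-time approximation scheme for the exact ELBO per dimension (Theorem 2). The lower bound persists, up to lower-order factors in the exponent, for families with a few built-in MCMC steps [10] (Theorem 3). Lower bounds of order $\log d$ are known for samplers without training [11, 12]. Theorem 3 gives such a bound even after $\exp(d^{0.49})$ training calls.

The closest rates come from learning under a fixed measure. Bizeul and Klartag [13] learn Lipschitz functions by Hermite projection and bound their entropy, and Klivans, O'Donnell and Servedio [14] obtain $2^{\tilde\Theta(\sqrt d)}$ for convex sets in Gaussian space. In our problem the unknown function also determines the measure under which it must be learned. We use the proximal sampler [15, 16], and a link between mixing and spectrum that is related to [17]. The variance of the log-density ratio has served before as a proxy for the gap [18, 19], and polynomial generators appear in [20].

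## 2 Globally accurate semi-implicit inference

We first recall SIVI, then reduce it to regression, and finally present the solvers and their guarantees.

### 2.1 Semi-implicit variational inference

Fix the data $x$ and put $V(z)=-\log p(x,z)$ for $z\in\mathbb R^d$. The posterior is $p=p_V\propto e^{-V}$. An oracle call at $z$ returns $V(z)$ and $\nabla V(z)$. A semi-implicit distribution has the form
$$q(z)=\int q(z\mid\epsilon)\,q(d\epsilon),$$
and its gap is
$$\log p(x)-\mathrm{ELBO}(q)=\mathrm{KL}(q\|p).$$
We write $\gamma_t=\mathcal N(0,tI)$, $\gamma=\gamma_1$ and $V_t=V*\gamma_t$.

### 2.2 SIVI in a regression form

Suppose $\nabla V$ is $\kappa$-Lipschitz, and set $h=1/(2\kappa)$. For a surrogate $U$ with $\kappa$-Lipschitz gradient, define
$$p_U^y(z)\propto\exp\big(-U(z)-|z-y|^2/(2h)\big).$$
The Hessian of this potential lies between $\kappa I$ and $3\kappa I$, even if $U$ is not convex. Mixing $p_V^y$ over $y\sim p*\gamma_h$ gives exactly $p$. For $q=\int p_U^y\,\varrho(dy)$, the chain rule and data processing therefore give
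$$\mathrm{KL}(q\|p)\le \mathrm{KL}(\varrho\|p*\gamma_h)+\Phi_\varrho(U),\qquad \Phi_\varrho(U)=\int \mathrm{KL}(p_U^y\|p_V^y)\,\varrho(dy).\tag{1}$$
Lemma 1 bounds the last term by a least-squares error, with a dimension-free constant:
$$\Phi_\varrho(U)\le 24\int \mathrm{Var}_{p_U^y}(V-U)\,\varrho(dy).\tag{2}$$
Thus the gap can be controlled without estimating a nested expectation.

### 2.3 Two solvers

**Algorithmic development.** Algorithm 1 reduces the second term of (1) by regression and the first by iterating the construction. The iterates lose regularity at each step, so they are periodically projected.

> **Algorithm 1: Proximal SIVI**
>
> Set $s=c\sqrt{\delta/d}$ and $\rho=\gamma$. Repeat $C\log(1/s)$ times:
> 1. For a constant number $I$ of steps: set $\varrho=\rho*\gamma_h$, fit $U$ by Lemma 4, and set $\rho=\int p_U^y\,\varrho(dy)$.
> 2. Set $q=\rho$. Replace $\rho$ by the $W_2$-nearest law satisfying parts 2 and 3 of Assumption 1 below.
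>
> **Output:** $q$.

**On practicability.** Algorithm 1 economises on oracle calls, but its projections are not computationally efficient. Algorithm 2 is fully explicit. It regresses the endpoint of a Langevin run on the noise that produced it, using the orthonormal Hermite polynomials $H_\alpha$.

> **Algorithm 2: Distilled SIVI**
>
> 1. In each of $K$ independent runs, draw standard Gaussians $\epsilon=(\epsilon_0,\dots,\epsilon_n)$ and $\xi_0,\dots,\xi_{n-1}$. Set $\tilde X_0=\epsilon_0$ and
> $$\tilde X_{j+1}=\tilde X_j-a\nabla V(\tilde X_j+\sqrt{\bar t}\,\xi_j)+\sqrt{2a}\,\epsilon_{j+1}.$$
> 2. For $|\alpha|\le M$, let $\theta_\alpha$ be the average of $\tilde X_nH_\alpha(\epsilon)$ over the runs.
>
> **Output:** $q(z\mid\epsilon)=\mathcal N(\mu_\theta(\epsilon),tI)$, where $\mu_\theta=\sum_{|\alpha|\le M}\theta_\alpha H_\alpha$.

**Theoretical guarantees.** Fix $\kappa>1$. Throughout, $c$ and $C$ are positive constants depending only on $\kappa$, and $d\ge C$. Proofs and parameter settings are in the appendix.

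**Assumption 1.** 1) $\nabla V$ is $\kappa$-Lipschitz; 2) $p_V$ satisfies a log-Sobolev inequality with constant 1; and 3) $\mathbb E_{p_V}|z|^2\le4d$.

Let $\mathcal V$ be this class, and let $\mathcal V_{\rm cvx}$ consist of its 1-strongly convex members. Let $N^*(d,\delta)$ be the least number of calls with which some solver, using any variational family, achieves $\mathbb E\,\mathrm{KL}(q\|p_V)\le\delta$ for all $V\in\mathcal V$.

**Theorem 1 (Oracle complexity).** *For $d^{-1/2}\le\delta\le cd$,*
$$d^{\,c\sqrt{d/\delta}}\ \le\ N^*(d,\delta)\ \le\ d^{\,C\sqrt{d/\delta}}.$$
*Algorithm 1 attains the upper bound. The lower bound already holds on $\mathcal V_{\rm cvx}$, even if each call returns derivatives of all orders.*

**Theorem 2 (Running time).** *Let $\eta=\delta/d\in[d^{-2},1/2]$. Algorithm 2 achieves $\mathbb E\,\mathrm{KL}(q\|p_V)\le\delta$, and its number of calls, training time and time per draw are at most*

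*(a) $d^{\,C\eta^{-C}}$ on $\mathcal V$;*

*(b) $d^{\,C\eta^{-1/2}\log^2(1/\eta)}$ on $\mathcal V_{\rm cvx}$.*

For the last result, the trained sampler may make $T$ further adaptive calls for each draw. We let $q$ be the law of a draw given $V$ and the training. As in [1], the oracle is now stochastic: each returned number carries independent $\mathcal N(0,\varsigma^2)$ noise, with $0<\varsigma\le1$.

**Theorem 3 (Built-in MCMC steps).** *Let $N,T,\delta\ge1$. If $N$ training calls and $T$ calls per draw give $\mathbb E\,\mathrm{KL}(q\|p_V)\le\delta$ on $\mathcal V_{\rm cvx}$, then*
$$\log(Nd/\varsigma)\ \ge\ e^{-CT}\sqrt{\frac{d}{\delta\log d}}.$$

## 3 Examples and results

We report no experiments. The following comparisons are consequences of the theorems.

**Multimodal targets.** Let $p$ be a product of $d$ copies of $\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$. It has $2^d$ modes. After rescaling, it satisfies Assumption 1 with $\kappa$ independent of $d$. Every Gaussian has gap at least $cd$, so every mixture of $K$ Gaussians has gap at least $cd-\log K$ [27]. Algorithm 2 reaches gap $\eta d$ in polynomial time for every fixed $\eta>0$.

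**Bayesian logistic regression.** Take the prior $\mathcal N(0,\sigma^2I)$ and design matrix $X$. After centring at the mode and rescaling, Theorem 2(b) applies with $\kappa=1+\sigma^2\|X\|_{\rm op}^2/4$.

**VI against MCMC.** With $d^k$ calls, where $C\le k\le cd^{3/4}$, the optimal worst-case gap is of order $d/k^2$. Unit gap costs $\exp(\Theta(\sqrt d\log d))$ calls, whereas one Langevin draw of that accuracy costs $O(d\log d)$ [21]. Algorithm 1 also tolerates the noise of Theorem 3. Hence, for inverse-polynomial noise and $T=o(\log d)$, the optimal training cost of unit gap is $\exp(d^{1/2+o(1)})$.

## 4 Conclusions and Future Work

We found the oracle complexity of accurate VI under isoperimetry, up to a constant in the exponent, and showed that semi-implicit distributions attain it. Three questions remain. We have not determined the dependence on $\kappa$, and our constants for non-log-concave targets are exponentially large in it. For those targets, the explicit solver does not match the oracle bound. Finally, the lower bounds are worst-case statements, and structured models may be much easier.

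## A Detailed Descriptions of Assumptions

A solver is a measurable randomised procedure with a fixed budget of adaptive calls. In Theorems 1 and 2, its output is a law determined by the answers and the random seed. Running time counts real arithmetic operations and Gaussian draws. Every minimisation below can be done over a countable dense set to arbitrarily small tolerance. This makes all choices measurable, and we omit the tolerance.

A law $\beta$ satisfies $\mathrm{LSI}(\Lambda)$ if $\mathrm{Ent}_\beta(g^2)\le2\Lambda\,\mathbb E_\beta|\nabla g|^2$ for all smooth $g$. Since $\mathbb E_p\nabla V=0$, Assumption 1 gives $|\nabla V(0)|\le2\kappa\sqrt d$. Hessian bounds are understood almost everywhere. We use the following known facts.

**(F1)** [22] A $\Lambda^{-1}$-strongly log-concave law satisfies $\mathrm{LSI}(\Lambda)$. The inequality passes to products and weak limits. It passes to $L$-Lipschitz images with constant $L^2\Lambda$, and to $\beta*\gamma_s$ with constant $\Lambda+s$. It implies $\mathrm{Var}_\beta\,g\le\Lambda\,\mathbb E_\beta|\nabla g|^2$, the bound $W_2^2(\alpha,\beta)\le2\Lambda\,\mathrm{KL}(\alpha\|\beta)$, and Gaussian concentration of Lipschitz functions.

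**(F2)** [16] Put $R_1=\mathrm{KL}$ and $R_2(\alpha\|\beta)=\log\int(d\alpha/d\beta)^2d\beta$. If $\beta$ satisfies $\mathrm{LSI}(\Lambda)$, then for $r=1,2$,
$$R_r(\alpha*\gamma_s\|\beta*\gamma_s)\le(1+s/\Lambda)^{-1/r}R_r(\alpha\|\beta).$$
For any $\beta$, convexity gives $\mathrm{KL}(\alpha*\gamma_s\|\beta*\gamma_s)\le W_2^2(\alpha,\beta)/(2s)$.

**(F3)** [21] Suppose $r$ satisfies $\mathrm{LSI}(1)$ and has a $\kappa$-Lipschitz score. The laws $\rho_n$ of the unadjusted Langevin iterates with step $a\le1/(4\kappa^2)$ satisfy $\mathrm{KL}(\rho_n\|r)\le e^{-an}\mathrm{KL}(\rho_0\|r)+8a\kappa^2d$.

**(F4)** [23] Let $(l_y)_{y\in E}$ be affine functions, where $E\subset\mathbb R^d$. Suppose that $l_y(x)-l_{y'}(x)\le\frac b2(|x-y|^2+|x-y'|^2)$ for all $x\in\mathbb R^d$ and $y,y'\in E$. Then some function with $b$-Lipschitz gradient is tangent to $l_y$ at every $y\in E$.

**(F5)** For any event $S$, $\ \alpha(S)\le(\mathrm{KL}(\alpha\|\beta)+\log2)/\log(1/\beta(S))$.

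## B Theoretical Guarantees

### B.1 The gap is equivalent to a variance

**Lemma 1.** *Let the Hessians of $V$ and $W$ lie between $aI$ and $KaI$, where $a>0$, and put $f=V-W$. Then*
$$\frac{1}{32K}\mathrm{Var}_{p_W}f\le\mathrm{KL}(p_W\|p_V)\le8K\,\mathrm{Var}_{p_W}f.$$

*Proof.* Rescale so that $a=1$. Write $\nu=p_W$ and $\pi=p_V$. Let $X\sim\nu$ and $Y_s=X+\sqrt s\,u$ with independent $u\sim\gamma$. Let $\nu^y$ and $\pi^y$ be the posteriors given $Y_s=y$ under the priors $\nu$ and $\pi$. Both are $s^{-1}$-strongly log-concave. Define
$$v(s)=\mathbb E\,\mathrm{Var}_{\nu^{Y_s}}f,\qquad D(s)=\mathbb E\,\mathrm{KL}(\nu^{Y_s}\|\pi^{Y_s})=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu*\gamma_s\|\pi*\gamma_s).$$
The standard heat-flow identities [16, 24] give $v(0)=D(0)=0$, $v'=\mathbb E|A_s(Y_s)|^2$ and $2D'=\mathbb E|B_s(Y_s)|^2$, where
$$A_s(y)=\nabla_y\mathbb E_{\nu^y}f=\tfrac1s\mathrm{Cov}_{\nu^y}(f,X),\qquad B_s(y)=\nabla\log\frac{\nu*\gamma_s}{\pi*\gamma_s}(y)=\mathbb E_{\pi^y}\nabla V-\mathbb E_{\nu^y}\nabla W.$$
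Integration by parts gives $\mathbb E_{\nu^y}\nabla f=\mathrm{Cov}_{\nu^y}(f,\nabla W+X/s)$. Hence
$$B_s-A_s=\mathrm{Cov}_{\nu^y}(f,\nabla W)+(\mathbb E_{\pi^y}-\mathbb E_{\nu^y})\nabla V.$$
Apply the Poincaré inequality to $\langle e,\nabla W\rangle$ for unit vectors $e$, and the transport inequality to the second term. This gives
$$\|B_s-A_s\|_{L^2}\le K\sqrt s\,\big(\sqrt{v(s)}+\sqrt{2D(s)}\big).$$
Both $v$ and $D$ increase. With $S=1/(3K)$, Minkowski's inequality on $[0,S]$ yields
$$\big|\sqrt{2D(S)}-\sqrt{v(S)}\big|\le\tfrac13\big(\sqrt{2D(S)}+\sqrt{v(S)}\big).$$
Thus $D(S)\le2v(S)$ and $v(S)\le8D(S)$.

By (F2), $D(S)\le\mathrm{KL}(\nu\|\pi)\le(1+1/S)D(S)$. The Poincaré inequality for $\nu*\gamma_s$ gives $v'\ge(\mathrm{Var}_\nu f-v)/(1+s)$, so likewise $v(S)\le\mathrm{Var}_\nu f\le(1+1/S)v(S)$. Since $1+1/S\le4K$, the lemma follows. ∎

### B.2 Learning the conditional

Let $\mathcal U$ be the convex set of functions $U$ with $\kappa$-Lipschitz gradient, $U(0)=0$ and $|\nabla U(0)|\le2\kappa\sqrt d$. After subtracting $V(0)$, we have $V\in\mathcal U$. Every $U\in\mathcal U$ satisfies $|U|+|\nabla U|\le C(d+|z|^2)$.

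For $\Lambda\ge1$, call a law *$\Lambda$-regular* if it satisfies $\mathrm{LSI}(\Lambda)$ and has second moment at most $\Lambda d$. In this subsection $\varrho$ is a known $\Lambda$-regular law, $0<s\le h$, and constants may also depend on $\Lambda$. Let $\mu_U=\varrho(dy)\,p_U^y(dz)$ be the law of $w=(y,z)$.

**Lemma 2.** *For every $U\in\mathcal U$, the law $\mu_U$ is $C$-regular.*

*Proof.* Run the unadjusted Langevin algorithm for $p_U^y$ from $0$, with step $a\le1/(3\kappa)$. Its deterministic part is a $(1-a\kappa)$-contraction. Every iterate is therefore 2-Lipschitz in $y$ and $\sqrt{2/\kappa}$-Lipschitz in the Gaussian noise. Let the number of steps grow and $a\to0$. Then (F1) gives the log-Sobolev inequality. The mode of $p_U^y$ has norm at most $2\sqrt d+2|y|$, which gives the moment bound. ∎

**Lemma 3.** *Given $U\in\mathcal U$, one can use $(d/s)^{C/s}$ calls to find $U'\in\mathcal U$ with $\mathbb E\|U'-V\|^2_{L^2(\mu_U)}\le Cs^2d$.*

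*Proof.* All norms are in $L^2(\mu_U)$. Put $A(w)=z+(s/h)y$ and $Y=A(w)+\sqrt s\,u$ with $u\sim\gamma$. Let $P$ be the Markov kernel that draws $Y$ given $w$ and then resamples $w$ given $Y$. It is self-adjoint, and $0\preceq P\preceq I$.

*Smooth functions are determined by their averages.* The density of $z$ given $(y,Y)$ is proportional to
$$\exp\big(-U(z)-|z|^2/(2h)-|z-Y|^2/(2s)\big),$$
because the terms coupling $z$ and $y$ cancel. So the law of $z$ given $Y$ is $s^{-1}$-strongly log-concave. For $g=g(z)$ this gives
$$\langle g,(I-P)g\rangle=\mathbb E\,\mathrm{Var}(g\mid Y)\le s\|\nabla g\|^2.$$
On $[0,1]$ we have $1\le2(1-\lambda)+(2\lambda)^{2j}$. The spectral theorem then gives $\|g\|^2\le2s\|\nabla g\|^2+4^j\|P^jg\|^2$. Apply this to $g$ and to each $\partial_ig$. Writing $\mathcal Dg=(g,\nabla g)$, we obtain
$$\|g\|^2\le16\kappa^2s^2d+4^j\|P^j\mathcal Dg\|^2\qquad\text{for all }g\in\mathcal U-\mathcal U.\tag{3}$$

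*The averages can be estimated.* The law of $A(w)$ is $C$-regular, so at least half its mass lies in a centred ball of radius $C\sqrt d$. Also $R_2(\mathcal N(b,sI)\|\mathcal N(b',sI))=|b-b'|^2/s$. By convexity of $e^{R_2}$ and data processing,
$$R_2(P(w,\cdot)\|\mu_U)\le C(d+|w|^2)/s.$$
Each further step multiplies $R_2$ by at most $(1+s/C)^{-1/2}$. Indeed, a step pushes forward by $A$, adds Gaussian noise and applies a kernel, so (F2) and data processing apply.

Take $j=\lceil C's^{-1}\log(d/s)\rceil$. The density $k_w$ of $P^j(w,\cdot)$ with respect to $\mu_U$ then satisfies $\|k_w\|^2\le\exp(b_0(1+|w|^2/d))$, where $b_0$ can be made any small constant by enlarging $C'$. Gaussian concentration gives $\mathbb E[|\mathcal DV(z)|^2\|k_w\|^2]\le Cd^2$.

Draw $n=\lceil4^jd/s^2\rceil$ points $w_i\sim\mu_U$, query each $z_i$, and form
$$\hat D=\frac1n\sum_i\mathcal DV(z_i)\,k_{w_i}.$$
By self-adjointness its mean is $P^j\mathcal DV$. Its mean squared error is at most $Cd^2/n$. Let $U'\in\mathcal U$ minimise $\|P^j\mathcal DU'-\hat D\|$. Then $\|P^j\mathcal D(U'-V)\|\le2\|\hat D-P^j\mathcal DV\|$, and (3) finishes the proof. ∎

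The proof also works for the oracle of Theorem 3. Pair each call with a fresh call at $0$, so that $\hat D$ remains unbiased with the same variance bound.

**Lemma 4.** *One can use $(d/s)^{C/s}$ calls to find $U\in\mathcal U$ with $\mathbb E\,\Phi_\varrho(U)\le Cs^2d$.*

*Proof.* Given $U$, obtain $U'$ from Lemma 3. Put $e=U'-U$, $U_\lambda=U+\lambda e$ and $\phi(\lambda)=\Phi_\varrho(U_\lambda)$. Differentiation gives
$$\phi'(\lambda)=-\int\mathrm{Cov}_{p^y_{U_\lambda}}(e,V-U_\lambda)\,\varrho(dy).$$
By Cauchy–Schwarz and (2), which is Lemma 1 with $K=3$,
$$\phi'(0)\le-\tfrac12\int\mathrm{Var}_{p_U^y}(V-U)\,\varrho(dy)+\tfrac12\|U'-V\|^2\le-\tfrac1{48}\phi(0)+\tfrac12\|U'-V\|^2.$$
The second derivative is the average of a third joint cumulant of $(e,e,V-U_\lambda)$ and the variance of $e$. Lemma 2 and the growth bound on $\mathcal U$ give $|\phi''|\le Cd^3$ on $[0,1]$. With $\lambda=s^2/d^2$,
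$$\mathbb E\,\phi(\lambda)\le(1-\lambda/48)\,\phi(0)+C\lambda s^2d.$$
Start from $U=0$, where (2) gives $\Phi_\varrho\le Cd^2$. Repeating the update $U\leftarrow U_\lambda$ for $C\lambda^{-1}\log(d/s)$ steps proves the claim. ∎

### B.3 Hard posteriors

Put $\kappa'=\min(\kappa,2)$ and $L=(\kappa'-1)/(\kappa'+1)\le1/3$. Call a bounded function $f$ *admissible* if $\nabla f$ is $L$-Lipschitz and $|\nabla f(0)|\le\frac34\sqrt d$. Write $\gamma^f=e^{-f}\gamma/Z_f$.

The substitution $x=z/\sqrt{1-L}$ turns $|x|^2/2+f(x)$ into a member of $\mathcal V_{\rm cvx}$: its Hessian lies in $[1,\kappa']$ and its mode is within $\sqrt d$ of the origin. It therefore suffices to prove lower bounds for the targets $\gamma^f$.

Let $\mathcal H$ be the set of functions with $(L/2)$-Lipschitz gradient that vanish outside the ball of radius $3\sqrt d$. They satisfy $|\nabla F|\le\sqrt d/2$ and $|F|\le d$, so they are admissible.

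**Lemma 5.** *Let $G$ be the centred Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-y|^2/2}$. There is an absolute constant $A$ such that, for $b\ge1$, with probability at least $1-e^{-bd}$,*
$$\max_{i\le2}\sup_{|x|\le1}\|\nabla^iG(x)\|_{\rm op}\le A\sqrt{bd}\qquad\text{and}\qquad|G(x)|\le A\sqrt{bd}\,|x|\ \text{ for all }|x|\ge1.$$

*Proof.* For unit vectors $u$ and $i\le2$, the spectral representation shows that $\partial_u^iG(x)$ has variance at most 3 and $L^2$ increments $O(|x-x'|+|u-u'|)$. By the Sudakov–Fernique inequality, its expected supremum over $|x|\le r$ and all $u$ is $O(r\sqrt d)$ for $r\ge1$. Apply Gaussian concentration and a union bound over $r=1,2,4,\dots$ ∎

**Lemma 6.** *There is a finite set $\mathcal F$ of smooth admissible functions that approximates every member of $\mathcal H$ uniformly within $1/d$. At any given point, the members of $\mathcal F$ have at most $\exp(Cd^3\log d)$ distinct germs.*

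*Proof.* Mollify $F\in\mathcal H$ with a product kernel of width $d^{-3}$. This changes $F$ and $\nabla F$ by $O(d^{-2})$, preserves the Hessian bound, and bounds third derivatives by $d^{C}$. Call the result $F_1$.

Consider the $d+1$ cubic grids of mesh $b$ shifted by $\frac{jb}{d+1}(1,\dots,1)$, for $0\le j\le d$. Each coordinate of a point is closer than $b/(2d+2)$ to the walls of at most one grid. So every point lies at least that deep inside some cube. Take product bumps that are compactly supported in the open cubes and equal 1 at that depth, and normalise their sum. This gives a partition of unity $(\chi_Q)$ with local multiplicity at most $d+1$ and $\|\nabla^i\chi_Q\|\le d^Cb^{-i}$ for $i\le2$.

Let $P_Q$ be the quadratic Taylor polynomial of $F_1$ at the centre of $Q$, with coefficients rounded to the nearest multiple of $b^3$. On $Q$ we have $\|\nabla^i(P_Q-F_1)\|\le d^Cb^{3-i}$. Hence $f=\sum_Q\chi_QP_Q$ is within $d^Cb$ of $F_1$ in $C^2$.

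Take $b=d^{-C'}$ with $C'$ large. The resulting functions are admissible, and there are finitely many. A germ is determined by at most $(d+1)^3$ coefficients, each with at most $d^C$ possible values. ∎

**Lemma 7.** *Let $k$ be an integer with $C\le k\le d^{3/4}$. There is a random $f\in\mathcal F$ with the following property. If $\iota=\iota(f)$ takes at most $\exp(d^{k/8})$ values, then for any laws $(q_i)$,*
$$\mathbb E\,\mathrm{KL}(q_\iota\|\gamma^f)\ge cd/k^2.$$

*Proof.* Norms are in $L^2(\gamma)$. Set
$$m=2k(1+2k/d)\le4k,\qquad \ell^2=d/m,\qquad \tau=\frac{L\ell^2}{12A\sqrt d},\qquad g(x)=\tau G(x/\ell).$$
Then $\tau^2\ge cd/k^2$.

*Construction.* Let $l_y$ be the affine tangent of $g$ at $y$. Call $y$ good if $|y|\le2\sqrt d$, $|g(y)|\le L\ell^2/2$, $|\nabla g(y)|\le L\ell/2$, and $|g(x)-l_y(x)|\le L|x-y|^2/4$ for all $x$. By stationarity and Lemma 5, a point $y\sim\gamma$ is bad with probability at most $2e^{-d/2}$.

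Keep $l_y$ at the good points. Assign the zero function to every $y'$ at distance at least $4\ell$ from the good set. These data satisfy (F4) with $b=L/2$. For two good points, compare both tangents with $g(x)$. For a mixed pair, put $r=|x-y|/\ell$ and use $2(1+r)\le r^2+(4-r)_+^2$.

The extension $F$ belongs to $\mathcal H$ and equals $g$ on the good set. Every point is within $4\ell$ of a prescribed point, so $|F|\le7L\ell^2=O(\tau\sqrt d)$. Let $f\in\mathcal F$ be nearest to $g$. Then $\|f-g\|\le1/d+\|(7L\ell^2+|g|)\mathbf 1_{\rm bad}\|$, and so
$$\mathbb E\|f-g\|^2=o(\tau^2)\quad\text{as }d\to\infty,\text{ uniformly in }k.\tag{4}$$

*Reduction to variances.* Let $\bar f=\mathbb E[f\mid\iota]$, which is admissible. We have $\mathrm{KL}(q\|\gamma^f)=\mathrm{KL}(q\|\gamma)+\mathbb E_qf+\log Z_f$. Conditioning on $\iota$ and using $\mathrm{KL}(q_\iota\|\gamma^{\bar f})\ge0$ gives
$$\mathbb E\,\mathrm{KL}(q_\iota\|\gamma^f)\ge\mathbb E\log\frac{Z_f}{Z_{\bar f}}=\mathbb E\,\mathrm{KL}(\gamma\|\gamma^f)-\mathbb E\,\mathrm{KL}(\gamma\|\gamma^{\bar f})\ge\tfrac1{64}\mathbb E\,\mathrm{Var}_\gamma f-16\,\mathbb E\|\bar f\|^2.\tag{5}$$
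The last step is Lemma 1 with $K=2$. By (4), we may replace $f$ and $\bar f$ on the right by $g$ and $\bar g=\mathbb E[g\mid\iota]$ at cost $o(\tau^2)$. Direct calculation gives $\mathbb E\,\mathrm{Var}_\gamma g=\tau^2(1-(1+2/\ell^2)^{-d/2})\ge\tau^2/2$.

*The index explains little of $g$.* By Mehler's formula [25], $g=\tau\sum_{\alpha\in\mathbb N^d}\sqrt{\lambda_\alpha}\,\xi_\alpha e_\alpha$, with orthonormal $e_\alpha$ and independent standard Gaussians $\xi_\alpha$. Here $\lambda_\alpha=(1-\beta)^d\beta^{|\alpha|}$ and $\beta/(1-\beta)^2=\ell^{-2}$, so $\beta=2k/(d+2k)$.

Under the probability weights $\lambda_\alpha$, the degree $|\alpha|$ has mean $2k$ and variance $m$. Thus $\sum_{|\alpha|<k}\lambda_\alpha\le4/k$. The weights decrease with the degree, so $\lambda_\alpha\le\binom{d+k}{k}^{-1}\le d^{-k/4}$ for $|\alpha|\ge k$.

For any event $S$, Jensen's inequality applied to the Gaussian Laplace transform gives $|\mathbb E[\xi\mid S]|^2\le2\log(1/\mathbb P(S))$. Hence $\sum_\alpha\mathbb E\big(\mathbb E[\xi_\alpha\mid\iota]\big)^2\le2d^{k/8}$, and each summand is at most 1. Therefore
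$$\mathbb E\|\bar g\|^2\le\tau^2(4/k+2d^{-k/8}).$$
For large $k$ and $d$, the right side of (5) is at least $\tau^2/256$. ∎

### B.4 Proof of the Main Theorem

*Upper bound.* Choose $I=I(\kappa)$ with $\kappa(1+h)^{-(I-1)}\le1/16$. Consider one round of Algorithm 1, with successive laws $\rho_0,\dots,\rho_I$. The law $\rho_0$ is 4-regular. Applying Lemma 2 at most $I$ times shows that all mixing laws in the round are $\Lambda$-regular, with $\Lambda$ depending only on $\kappa$.

By (1), (F2) and Lemma 4, conditionally on $\rho_0$,
$$\mathbb E\,\mathrm{KL}(\rho_1\|p)\le\kappa W_2^2(\rho_0,p)+Cs^2d,\qquad\mathbb E\,\mathrm{KL}(\rho_{i+1}\|p)\le\frac{\mathbb E\,\mathrm{KL}(\rho_i\|p)}{1+h}+Cs^2d.$$
Consequently,
$$\mathbb E\,\mathrm{KL}(\rho_I\|p)\le\tfrac1{16}W_2^2(\rho_0,p)+Cs^2d.\tag{6}$$
The posterior is itself a candidate in the projection. The next starting law therefore satisfies
$$W_2^2(\rho_0',p)\le4W_2^2(\rho_I,p)\le8\,\mathrm{KL}(\rho_I\|p).$$
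Each round thus halves $\mathbb EW_2^2(\rho_0,p)$, up to an additive $Cs^2d$. The initial value is at most $9d$. After $C\log(1/s)$ rounds, (6) gives $\mathbb E\,\mathrm{KL}(q\|p)\le Cs^2d\le\delta$. The number of calls is $(d/s)^{C/s}\le d^{C\sqrt{d/\delta}}$.

*Lower bound.* Take $k=\lfloor c_1\sqrt{d/\delta}\rfloor$, with $c_1\le1$ small enough that the bound of Lemma 7 exceeds $\delta$. The range of $\delta$ ensures $C\le k\le d^{3/4}$.

Fix the random seed of a solver making $N$ calls. By Lemma 6, it has at most $\exp(CNd^3\log d)$ possible outputs on $\mathcal F$. If $CNd^3\log d\le d^{k/8}$, Lemma 7 applies for every seed, and the average gap exceeds $\delta$. A successful solver therefore has $N\ge d^{k/16}$. ∎

### B.5 Proof of Theorem 2

In case (a), take $t=\eta/\kappa$ and $\bar t=0$. In case (b), take $t=\bar t=\sqrt{\eta/(6\kappa^3)}$. In both cases $c\eta\le t\le1/(2\kappa)$. For a small constant $c_0$, set
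$$\zeta=c_0\eta,\qquad a=\zeta^2,\qquad n=\lceil2a^{-1}\log(1/\zeta)\rceil.$$
Let $r_s=p_{V_s}$, $r=r_{\bar t}$ and $Q=r*\gamma_t$.

**Step 1: $\mathrm{KL}(Q\|p)\le\delta/2$.** In case (a), convolution increases entropy and $V_t-V\le\kappa td/2$, which proves the claim.

In case (b), let $Q_s=r_t*\gamma_{t-s}$ and $e(s)=\mathrm{KL}(Q_s\|r_s)$, so that $e(t)=0$. The quantity $\mathbb E_{Q_s}V_s$ does not depend on $s$. Writing $\mathcal J$ for Fisher information, de Bruijn's identity and $\mathbb E_{r_s}\Delta V_s=\mathcal J(r_s)\le\kappa d$ give
$$-2e'(s)=\mathcal J(r_s)-\mathcal J(Q_s).$$
Let $X\sim r_t$ and $Y=X+\sqrt{t-s}\,u$. The score of $Q_s$ is $-\mathbb E[\nabla V_t(X)\mid Y]$, and $\nabla V_t(X)=\mathbb E[\nabla V_s(Y)\mid X]$. By the Lipschitz bound, each conditioning loses at most $\kappa^2(t-s)d$ in squared norm. Hence
$$\mathcal J(Q_s)\ge\mathbb E_{Q_s}|\nabla V_s|^2-2\kappa^2(t-s)d.$$
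An optimal coupling and $W_2(r_s,Q_s)\le\sqrt{2e(s)}$ give $\mathcal J(r_s)-\mathbb E_{Q_s}|\nabla V_s|^2\le2\sqrt{\kappa d}\cdot\kappa\sqrt{2e(s)}$. Integrating, $e_*=\sup_se(s)$ satisfies
$$e_*\le\tfrac12\kappa^2t^2d+t\sqrt{2\kappa^3de_*}.$$
Thus $e_*\le3\kappa^3t^2d=\delta/2$.

**Step 2: it suffices to approximate the mixing law.** We argue as in [26]. Let $w$ be the $W_2$ distance from the law of $\mu_\theta(\epsilon)$ to $r$, and put $\psi=\log(Q/p)$. Since $t\le1/(2\kappa)$, the Brascamp–Lieb and Cramér–Rao bounds on the posterior covariance show that $Q$ has a $2\kappa$-Lipschitz score. Also $\mathbb E_Q|\nabla\psi|^2\le Cd$. By (F2) and Taylor's theorem,
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|Q)+\mathrm{KL}(Q\|p)+(\mathbb E_q-\mathbb E_Q)\psi\le\frac{w^2}{2t}+\frac\delta2+C\sqrt d\,w+Cw^2.$$
It remains to prove $\mathbb Ew^2\le C\zeta^2d$ with $C$ independent of $c_0$.

Let $X_j(\epsilon)$ be the Langevin iterates with exact drift $\nabla V_{\bar t}$ and the same noise $\epsilon$. The log-Sobolev inequality gives $\mathrm{KL}(\gamma\|r)\le Cd$. By (F3) and (F1), $W_2^2(\mathrm{Law}(X_n),r)\le C\zeta^2d$.

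In case (a), $\tilde X_n=X_n$. In case (b), the exact step is a $(1-a)$-contraction, and the gradient noise is centred with variance at most $\kappa^2td$. So $\mathbb E|\tilde X_n-X_n|^2\le a\kappa^2td\le C\zeta^2d$.

**Step 3: $X_n$ is close to a polynomial.** Let $\Pi_M$ be the Hermite projection onto degrees at most $M$. View $D^kX_n$ as an operator from the $k$-th Hilbert tensor power of the noise space to $\mathbb R^d$. Its rank is at most $d$, so the Hermite expansion gives, for $M\ge2k$,
$$\mathbb E|X_n-\Pi_MX_n|^2\le(2/M)^k\,\mathbb E\|D^kX_n\|_{\rm HS}^2\le d\,(2/M)^k\sup_\epsilon\|D^kX_n\|_{\rm op}^2.\tag{7}$$

In case (a), $\|DX_{j+1}\|_{\rm op}^2\le(1+a\kappa)^2\|DX_j\|_{\rm op}^2+2a$, so $\|DX_n\|_{\rm op}^2\le C\zeta^{-4\kappa}$. With $k=1$ and $M=\lceil\zeta^{-4\kappa-2}\rceil$, the bound (7) is at most $C\zeta^2d$.

In case (b), put $b_k=\sup_{j,\epsilon}\|D^kX_j\|_{\rm op}/k!$. The same recursion with factor $(1-a)^2$ gives $b_1\le\sqrt2$. For a unit vector $v$, the function $\langle v,\nabla V\rangle$ is $\kappa$-Lipschitz. Gaussian integration by parts and Bessel's inequality therefore give
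$$\|D^i\nabla V_t\|_{\rm op}\le\kappa\sqrt{(i-1)!}\;t^{-(i-1)/2}.$$
Differentiate the recursion $k\ge2$ times by Faà di Bruno's formula. Operator norms multiply under tensor products, and symmetrisation does not increase them. The term containing $D^kX_j$ contracts by $1-a$. Hence
$$b_k\le\kappa\sum_{i\ge2}t^{-(i-1)/2}\sum_{\substack{k_1+\dots+k_i=k\\k_l\ge1}}b_{k_1}\cdots b_{k_i}.$$
Put $\omega=\sqrt t/(9\kappa)$ and $B=\sqrt t/(4\kappa)$. By induction, every partial sum of $\sum_kb_k\omega^k$ is at most $B$, because
$$\sqrt2\,\omega+\kappa B\sum_{i\ge1}(4\kappa)^{-i}\le\tfrac23B+\tfrac13B.$$
Thus $\|D^kX_n\|_{\rm op}\le(k/\omega)^k$. Take $k=\lceil2\log(1/\zeta)\rceil$ and $M=\lceil2ek^2/\omega^2\rceil=O(\eta^{-1/2}\log^2(1/\eta))$. Then (7) is at most $\zeta^2d$.

**Step 4: estimating the coefficients.** There are $R\le((n+1)d+1)^M\le d^{CM}$ multi-indices. The mean of $\mu_\theta$ is $\Pi_M\mathbb E[\tilde X_n\mid\epsilon]$. Hypercontractivity gives $\|H_\alpha\|_{L^4}^2\le3^M$, and the recursion gives $\|\tilde X_n\|_{L^4}^2\le\zeta^{-C}d$. So $K=\lceil3^MR\,\zeta^{-C-2}\rceil$ runs make the total variance of the coefficients at most $\zeta^2d$.

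Together with Steps 2 and 3, this gives $\mathbb Ew^2\le C\zeta^2d$. All costs are at most $d^{CM}$. ∎

### B.6 Proof of Theorem 3

We use a posterior with $J=2T+1$ frequency bands. An accurate draw must shift all bands equally, and we show that $T$ gradients cannot produce this pattern.

The Hilbert matrix $(1/(i+i'-1))_{i,i'\le T+1}$ is the Gram matrix of the monomials on $[0,1]$. The orthonormal Legendre polynomials of degree at most $T$ have coefficients $e^{O(T)}$, so its least eigenvalue is at least $e^{-O(T)}$. Choose $b=e^{-C_0T}$ so that this eigenvalue exceeds $2b(T+1)$.

Choose large constants $C_1,C_2,C_3$ in this order, and set
$$\tau^2=e^{C_1T}\delta,\qquad m=e^{-C_2T}\sqrt{d/(\delta\log d)}.$$
Suppose the conclusion fails with $C=C_2+C_3$. Then
$$m\ge e^{C_3T}\log(Nd/\varsigma),\qquad Jm\le\sqrt d,\qquad\tau^2/d\le e^{-C_2T}.\tag{8}$$

**Step 1: the posterior.** Let $k(x,y)=\exp(-m|x-y|^2/(2d))$. Let $g=g_1+\dots+g_J$, where the $g_j$ are independent centred Gaussian fields with covariances $\tau^2k^j$. Put $f=\chi g$. Here $\chi\in[0,1]$ equals 1 on $\mathcal B=\{|x|\le2\sqrt d\}$, vanishes for $|x|\ge3\sqrt d$, and satisfies $\|\nabla^i\chi\|\le Cd^{-i/2}$ for $i\le2$.

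Cover the larger ball by at most $d^d$ balls of radius $\sqrt{d/(jm)}$, and apply Lemma 5 with parameter $3\log d$. With probability at least $1-e^{-d}$,
$$\|\nabla^2f\|_\infty\le CJ^2\tau m\sqrt{\log d/d}\le L/2,\qquad\|f\|_\infty\le d/m.$$
On this event $f\in\mathcal H$, so the guarantee applies. An oracle call can be simulated from an observation of $(g,\nabla g)$ with noise level $\varsigma/2$. We give these observations to the sampler, and assume it makes exactly $T$ calls per draw.

**Step 2: what an accurate draw must satisfy.** Let $\gamma_{\mathcal B}$ be $\gamma$ conditioned on $\mathcal B$, and put $\Psi(\beta)=\mathbb E\log\int e^{-\beta g}d\gamma_{\mathcal B}\ge0$ for $\beta\in[0,1]$. Gaussian integration by parts gives
$$\Psi'(\beta)=\beta\tau^2\sum_{j=1}^J\big(1-\mathbb E\,k(x,x')^j\big),$$
where $x,x'$ are independent draws from the tilted law.

The expected divergence of the tilted law from $\gamma_{\mathcal B}$ is $\beta\Psi'-\Psi\le J\tau^2$. The event $|x-x'|\le\sqrt d/4$ has $\gamma_{\mathcal B}^{\otimes2}$-probability at most $e^{-cd}$. By (F5) and (8),
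$$\mathbb E\,k(x,x')\le e^{-m/32}+CJ\tau^2/d\le b^2/(8J).$$
Thus $\Psi(1)\ge J\tau^2/2-b^2\tau^2/16$. By the Gaussian Poincaré inequality, $\log\int e^{-g}d\gamma_{\mathcal B}$ has variance at most $J\tau^2$.

Let $S=\{x\in\mathcal B:\max_j|g_j(x)+\tau^2|\ge b\tau^2\}$. Tilting the Gaussian vector $(g_j(x))_j$ gives
$$\mathbb E\int_Se^{-g}d\gamma\le2J\exp(J\tau^2/2-b^2\tau^2/2).$$
Markov's and Chebyshev's inequalities now show that $\gamma^f(S)\le e^{-b^2\tau^2/4}$ with probability at least $0.99$.

Let $S'$ be the union of $\mathcal B^c$ and the balls of radius $\sqrt d/4$ around the training points. On the event of Step 1, $\gamma^f(S')\le e^{2d/m}(N+1)e^{-cd}\le e^{-cd/2}$.

Apply (F5) to $S$ and $S'$, conditionally on $g$ and the training. With probability at least $0.9$, the draw $z$ is farther than $\sqrt d/4$ from all training points and satisfies
$$|g_j(z)+\tau^2|<b\tau^2\qquad\text{for all }j\le J.\tag{9}$$

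**Step 3: the $T$ function values contribute little.** Represent the fields and the oracle noise by one isonormal process $\mathsf W$. Each observed number is $\mathsf W(v)$ for some vector $v$. Let $\mathcal S_t$ be the span of these vectors after training and $t$ further calls. Given the history, $\mathsf W$ is still isonormal on $\mathcal S_t^\perp$.

Let $\mathcal G_t\subset\mathcal S_t$ be the span with those last $t$ function values omitted, and put $\mathcal E_t=\mathcal S_t\ominus\mathcal G_t$. This space has dimension at most $t$ and is known before answer $t$. It is orthogonal to $\mathcal G_{t-1}$, so
$$\mathcal E_t\subset\mathcal E_{t-1}\oplus\Pi_{\mathcal S_{t-1}^\perp}\mathcal E_t.$$
The expected squared norm of $\mathsf W$ restricted to $\mathcal E_t$ therefore grows by at most $t$ at step $t$. At the end it is at most $T^2$.

Write $g_j(z)=\mathsf W(\phi_j)$, where $|\phi_j|=\tau$, and put $u_j=\mathsf W(\Pi_{\mathcal G_T}\phi_j)$. The remaining components of $\phi_j$ lie in $\mathcal E_T$ and $\mathcal S_T^\perp$, so $\mathbb E|g_j(z)-u_j|^2\le(T^2+1)\tau^2$. Since $C_1$ is large, with probability at least $0.9$,
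$$|g_j(z)-u_j|\le b\tau^2/2\qquad\text{for all }j\le J.\tag{10}$$

**Step 4: the gradients produce a low-rank pattern.** We have $u_j=v_j^\top\Sigma^{-1}o$. Here $o$ lists the observations spanning $\mathcal G_T$, the matrix $\Sigma\succeq(\varsigma/2)^2I$ is their Gram matrix, and $v_j$ lists their inner products with $\phi_j$. The expected squared norm of $\mathsf W$ on $\mathcal S_T$ is $\dim\mathcal S_T$, so $|o|\le(Nd)^C$ with probability at least $0.99$. Work on the intersection of this event with those of Steps 2 and 3, which has positive probability.

Split the ball of radius $\sqrt d/4$ around $z$ into $T+1$ shells of equal width. One shell contains no query point. Call the entries of $o$ observed inside that shell *near*, and the others *far*. The near entries are gradients at no more than $T$ points $x_i$.

Every inner product of a far observation with a near observation, or with $\phi_j$, is at most $d^Ce^{-m/(64(T+1)^2)}$ in absolute value. Replace these inner products by zero. The new Gram matrix is block diagonal and still dominates $(\varsigma/2)^2I$. By the resolvent identity and (8), each $u_j$ changes by at most
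$$(Nd/\varsigma)^Ce^{-m/(64(T+1)^2)}\le1\le b\tau^2/2.$$
The new value is
$$\tilde u_j=\tau^2\sum_i\langle\alpha_i,\nabla_xk^j(z,x_i)\rangle=j\tau^2\sum_i\beta_i\lambda_i^{j-1},\qquad\lambda_i=k(z,x_i),$$
where $\alpha_i$ and $\beta_i$ do not depend on $j$.

Consider the $(T+1)\times(T+1)$ matrix whose $(i,i')$ entry is $-\tilde u_j/(j\tau^2)$ with $j=i+i'-1$. By the last display, it has rank at most $T$. By (9) and (10), each entry is within $2b$ of the corresponding entry of the Hilbert matrix, so it is invertible by the choice of $b$. This contradiction proves the theorem. ∎
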